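\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Global Convergence of Policy Gradient
for Input-Output Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao, Fu and You showed that the policy gradient method converges linearly
for a partially observed linear quadratic problem parameterized by a finite
input-output history, and they identified its limit. Existing proofs of such
results rely on perturbation theory for the Lyapunov operator, or on
coercivity and a Hessian bound. In this paper, we give a short and
self-contained proof that uses only the cost difference identity and one
inequality between two state covariances. Comparing a policy with the optimum
gives gradient dominance and a bound on its covariance. Comparing it with the
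next iterate gives stability and descent. We obtain the same rate and the
same limit, with an explicit polynomial stepsize that remains valid for a
singular state weight.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The policy gradient (PG) method is a basic tool of reinforcement learning,
and the linear quadratic regulator (LQR) is the standard problem on which its
theory is tested. Although the LQR cost is non-convex, \cite{fazel} proved
that it is gradient dominated in the sense of \cite{polyak}, and that
gradient descent reaches the optimum at a linear rate.

When the state is not measured, a finite input-output history can take its
place. \cite{zhao} studied this input-output feedback (IOF) parameterization.
Their main theorem gives a linear rate for a stepsize polynomial in the
problem parameters, and expresses the limit in terms of the initial policy.
For the proof of the rate they refer to the argument of \cite{fazel}. Related
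history-based methods are analyzed by \cite{sadamoto} and \cite{fallah}.

Gradient dominance takes a few lines. The longer task is to show that a step
of explicit length keeps the policy stabilizing and decreases the cost. The
proofs known to us fall into two classes. The first \citep{fazel,gravell}
bounds the inverse Lyapunov operator, perturbs it, and then rules out
instability by a continuity argument for the spectral radius. The second
\citep{bu,duan} proves coercivity and compactness of the sublevel sets,
computes and bounds the Hessian, and shows that the segment between two
iterates stays in a sublevel set. The most direct version we know is that of
\citet[Lemmas 2--5 and Theorem 1]{duan}. Recent work such as \cite{li} quotes
the resulting local smoothness as a lemma. In both classes, the explicit
constants divide by the smallest eigenvalue of the state weight. In IOF
control this weight is $C^{\top}QC$, which is singular whenever there are
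fewer outputs than states, so a further argument is needed.

In this paper, we prove the theorem of \cite{zhao} with no Hessian, no
compactness, no operator perturbation and no argument along a segment. A
single covariance inequality (Lemma~\ref{lem:cov}) replaces all of them. At
the next iterate it certifies stability directly. At the optimum it bounds
the covariance by the optimality gap, without reference to the state weight.
This double use is our contribution. The inequality itself is a variant of
classical sensitivity bounds for Lyapunov equations \citep{hewer,gahinet}.
The cost difference identity and the derivation of gradient dominance from it
are due to \cite{fazel}, and the orthogonality that determines the limit is
due to \cite{zhao}. We prove all of these facts below.

Section~\ref{sec:formu} sets up the problem. Section~\ref{sec:compare}
compares the costs and covariances of two policies. Section~\ref{sec:pg}
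proves the theorem and discusses the stepsize, and Section~\ref{sec:conc}
concludes.

\section{Problem formulation}\label{sec:formu}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms,
$\langle M,N\rangle=\tr(M^{\top}N)$, and $\underline\sigma(\cdot)$ for the
smallest eigenvalue. Symmetric matrices are ordered in the semidefinite
sense.

Consider the system
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^d$, $(A,B)$
controllable and $(C,A)$ observable. The performance index is
$\mathbb E\sum_{t\ge0}(y_t^{\top}Qy_t+u_t^{\top}Ru_t)$, where $Q\ge0$, $R>0$
and $\Sigma_0=\mathbb E[x_0x_0^{\top}]>0$. Put
$$
Q_c=C^{\top}QC,\qquad \sigma_0=\underline\sigma(\Sigma_0),\qquad
r=\underline\sigma(R).
$$

Let $p$ be at least the controllability and observability indices, and let
$z_t\in\mathbb R^q$, $q=p(m+d)$, stack
$u_{t-1},\dots,u_{t-p},y_{t-1},\dots,y_{t-p}$. Let
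$\mathcal C=[B,\dots,A^{p-1}B]$, let $\mathcal O$ stack $CA^{p-1},\dots,C$,
and let $\mathcal T$ be the $p\times p$ block matrix with $(j,k)$ block
$CA^{k-j-1}B$ for $k>j$ and zero otherwise. Iterating the dynamics gives
\begin{equation}\label{equ:state}
x_{t-p}=\mathcal O^{\dagger}[-\mathcal T,\ I]z_t,\qquad x_t=Sz_t,
\end{equation}
where
$S=[\mathcal C-A^p\mathcal O^{\dagger}\mathcal T,\ A^p\mathcal O^{\dagger}]$
and $\dagger$ denotes the pseudo inverse. Since
$S[I,\ \mathcal T^{\top}]^{\top}=\mathcal C$ has full row rank, so does $S$.
Hence $SS^{\dagger}=I$.

For a gain $K\in\mathbb R^{m\times q}$, let $A_K=A-BKS^{\dagger}$. The
feasible set is $\mathcal S=\{K\mid\rho(A_K)<1\}$, where $\rho$ is the
spectral radius. For $K\in\mathcal S$, the Lyapunov equations
\begin{align}
P_K&=Q_c+(KS^{\dagger})^{\top}RKS^{\dagger}+A_K^{\top}P_KA_K,\label{equ:P}\\
\Sigma_K&=\Sigma_0+A_K\Sigma_KA_K^{\top}\label{equ:Sigma}
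\end{align}
have unique solutions, with $P_K\ge0$ and $\Sigma_K\ge\Sigma_0$. As in
\cite{zhao}, the objective is $J(K)=\tr(P_K\Sigma_0)$ and the PG update is
\begin{equation}\label{equ:pg}
K^{i+1}=K^i-\eta\nabla J(K^i).
\end{equation}
We will also use
$$
H_K=R+B^{\top}P_KB,\qquad E_K=RKS^{\dagger}-B^{\top}P_KA_K.
$$

Let $P^*\ge0$ be the stabilizing solution of the Riccati equation
$$
P^*=Q_c+A^{\top}P^*A-A^{\top}P^*B(R+B^{\top}P^*B)^{-1}B^{\top}P^*A,
$$
and set $K^*=(R+B^{\top}P^*B)^{-1}B^{\top}P^*AS\in\mathcal S$, $J^*=J(K^*)$
and $\Sigma^*=\Sigma_{K^*}$. This solution always exists when $Q>0$
\citep{zhou}. For singular $Q$ we assume that it exists, as the statement of
\cite{zhao} does by referring to $\Sigma^*$. The Riccati equation says that
$P^*$ solves \eqref{equ:P} for $K=K^*$. Thus $P_{K^*}=P^*$ and $E_{K^*}=0$.

Finally, let $\mathcal F=\{\Delta\mid\Delta S^{\dagger}=0\}$. Since
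$S^{\dagger}S$ is the orthogonal projector onto the range of $S^{\dagger}$,
the projections onto $\mathcal F$ and its orthogonal complement are
$$
\Pi_{\mathcal F}(K)=K(I-S^{\dagger}S),\qquad
\Pi_{\mathcal F}^{\perp}(K)=KS^{\dagger}S.
$$

\begin{rem}
By \eqref{equ:state}, $J(K)$ is the cost of the feedback
$u_t=-\Pi_{\mathcal F}^{\perp}(K)z_t$. \cite{zhao} also interpret it as the
cost of $u_t=-Kz_t$. The two agree when $\Pi_{\mathcal F}(K)=0$, which
\eqref{equ:pg} preserves, but not in general. For $A=0$, $B=C=Q=R=1$ and
$p=1$, we have $S=[1,\ 0]$ and $K^*=0$, so every $K=[0,\ k]$ minimizes $J$.
Yet $u_t=-Kz_t$ gives $x_{t+1}=-kx_{t-1}$, which is suboptimal for $k\ne0$.
Their feasible set, gradient formula and limit are those of
$\tr(P_K\Sigma_0)$. We prove the theorem for this function and every
$K^0\in\mathcal S$.
\end{rem}

\section{Comparison of two IOF policies}\label{sec:compare}

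In this section, $K\in\mathcal S$, $K'$ is a second gain, and
$D=(K'-K)S^{\dagger}$, so that $A_{K'}=A_K-BD$. We first recall the identity
of \cite{fazel}.

\begin{lem}\label{lem:cost}
If $K'\in\mathcal S$, then $J(K')-J(K)=\langle W,\Sigma_{K'}\rangle$, where
$W=D^{\top}E_K+E_K^{\top}D+D^{\top}H_KD$.
\end{lem}
\begin{pf}
Subtracting the equations \eqref{equ:P} for $K'$ and $K$ gives
$$
(P_{K'}-P_K)-A_{K'}^{\top}(P_{K'}-P_K)A_{K'}=W.
$$
Take the inner product with $\Sigma_{K'}$ and use \eqref{equ:Sigma} for $K'$.
\qed
\end{pf}

Next, we insert the covariance of $K$ into the Lyapunov equation of $K'$.

\begin{lem}\label{lem:cov}
Let
$$
\delta=\|BD\Sigma_K^{1/2}\|,\qquad
\varepsilon=(2\|\Sigma_K\|^{1/2}\delta+\delta^2)/\sigma_0.
$$
If $\varepsilon<1$, then $K'\in\mathcal S$. Whenever $K'\in\mathcal S$,
however large $\varepsilon$ is,
\begin{equation}\label{equ:cov}
\|\Sigma_K-\Sigma_{K'}\|\le\varepsilon\|\Sigma_{K'}\|.
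\end{equation}
\end{lem}
\begin{pf}
By \eqref{equ:Sigma}, $\|A_K\Sigma_K^{1/2}\|\le\|\Sigma_K\|^{1/2}$. Expanding
$A_{K'}=A_K-BD$ therefore gives
$\|A_{K'}\Sigma_KA_{K'}^{\top}-A_K\Sigma_KA_K^{\top}\|\le\varepsilon\sigma_0$.
By \eqref{equ:Sigma} again,
\begin{equation}\label{equ:sandwich}
(1-\varepsilon)\Sigma_0\le\Sigma_K-A_{K'}\Sigma_KA_{K'}^{\top}
\le(1+\varepsilon)\Sigma_0.
\end{equation}
If $\varepsilon<1$ and $v^{\mathsf H}A_{K'}=\lambda v^{\mathsf H}$ with
$v\ne0$, the left inequality gives
$(1-|\lambda|^2)v^{\mathsf H}\Sigma_Kv>0$. Hence $K'\in\mathcal S$.

If $K'\in\mathcal S$, multiply \eqref{equ:sandwich} by $A_{K'}^t$ on the left
and by its transpose on the right, and sum over $t\ge0$. The middle term
telescopes, so
$(1-\varepsilon)\Sigma_{K'}\le\Sigma_K\le(1+\varepsilon)\Sigma_{K'}$. This
implies \eqref{equ:cov}. \qed
\end{pf}

The two lemmas give a first-order expansion of $J$. Suppose that
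$\varepsilon<1$. Lemma~\ref{lem:cost} can be written as
\begin{equation}\label{equ:taylor}
J(K')-J(K)=\langle K'-K,\,2E_K\Sigma_K(S^{\dagger})^{\top}\rangle+\theta,
\end{equation}
where $\theta=2\langle D,E_K(\Sigma_{K'}-\Sigma_K)\rangle
+\langle D,H_KD\Sigma_{K'}\rangle$. By \eqref{equ:cov}, we have
$\|\Sigma_{K'}\|\le\|\Sigma_K\|/(1-\varepsilon)$ and
\begin{equation}\label{equ:rem}
|\theta|\le\frac{\|\Sigma_K\|}{1-\varepsilon}
\big(2\varepsilon\|E_K\|_F\|D\|_F+\|H_K\|\|D\|_F^2\big).
\end{equation}
As $K'\to K$, we have $\varepsilon=O(\|D\|)$ and $\theta=O(\|D\|^2)$. Thus
\begin{equation}\label{equ:grad}
\nabla J(K)=2E_K\Sigma_K(S^{\dagger})^{\top}.
\end{equation}

\section{Convergence of the PG method for IOF control}\label{sec:pg}

We apply Section~\ref{sec:compare} twice, first with $K'=K^*$ and then with
$K'=K-\eta\nabla J(K)$.

\subsection{Global convergence}

Fix $K^0\in\mathcal S$, let $\kappa=\|\Sigma^*\|/\sigma_0\ge1$, and define
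\begin{align*}
h&=\|R\|+\|B\|^2J(K^0)/\sigma_0,\\
s&=2\|\Sigma^*\|+6\kappa^2\|B\|^2J(K^0)/r,\\
\bar\eta&=\frac{\sigma_0}{20\,h\,s^2\|S^{\dagger}\|^2}.
\end{align*}

\begin{lem}\label{lem:opt}
Let $K\in\mathcal S$ and $D=(K^*-K)S^{\dagger}$. Then
\begin{align}
J(K)-J^*&\ge r\|D\Sigma_K^{1/2}\|_F^2,\label{equ:growth}\\
J(K)-J^*&\le\frac{\|\Sigma^*\|\|S\|^2}{4r\sigma_0^2}\|\nabla J(K)\|_F^2.
\label{equ:pl}
\end{align}
If moreover $J(K)\le J(K^0)$, then $\|\Sigma_K\|\le s$.
\end{lem}
\begin{pf}
Since $E_{K^*}=0$ and $H_{K^*}\ge rI$, Lemma~\ref{lem:cost} for the pair
$(K^*,K)$ gives \eqref{equ:growth}.

For the pair $(K,K^*)$, using $H_K\ge rI$ and completing the square gives
$W\ge-E_K^{\top}E_K/r$. Hence $J(K)-J^*\le\|\Sigma^*\|\|E_K\|_F^2/r$. By
\eqref{equ:grad}, $E_K=\frac12\nabla J(K)S^{\top}\Sigma_K^{-1}$, and
\eqref{equ:pl} follows.

For the same pair, \eqref{equ:cov} and $2ab\le a^2/2+2b^2$ give
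\begin{align*}
\|\Sigma_K\|&\le\|\Sigma^*\|+2\kappa\delta\|\Sigma_K\|^{1/2}+\kappa\delta^2\\
&\le\|\Sigma^*\|+\tfrac12\|\Sigma_K\|+3\kappa^2\delta^2.
\end{align*}
If $J(K)\le J(K^0)$, then $\delta^2\le\|B\|^2J(K^0)/r$ by \eqref{equ:growth},
so $\|\Sigma_K\|\le s$. \qed
\end{pf}

\begin{lem}\label{lem:descent}
Let $K\in\mathcal S$, $J(K)\le J(K^0)$ and $0<\eta\le\bar\eta$. Then
$K'=K-\eta\nabla J(K)$ lies in $\mathcal S$, and
$$
J(K')\le J(K)-\frac{\eta}{2}\|\nabla J(K)\|_F^2.
$$
\end{lem}
\begin{pf}
Since $\tr P_K\le J(K^0)/\sigma_0$, we have $\|H_K\|\le h$. Write $E_K=UV$
with
$$
U=[R^{1/2},\ -B^{\top}P_K^{1/2}],\qquad
V=\begin{bmatrix}R^{1/2}KS^{\dagger}\\ P_K^{1/2}A_K\end{bmatrix}.
$$
Then $UU^{\top}=H_K$, and $V^{\top}V\le P_K$ by \eqref{equ:P}. Hence
$\|E_K\|_F^2\le h\tr P_K$, which gives $\|B\|\|E_K\|_F\le h$.

Here $D=-\eta\nabla J(K)S^{\dagger}$. By \eqref{equ:grad} and
$\sigma_0\le\|\Sigma_K\|\le s$,
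$$
\|B\|\|D\|_F\le2\eta hs\|S^{\dagger}\|^2\le\frac{\sigma_0}{10s}\le1.
$$
As $\delta\le s^{1/2}\|B\|\|D\|_F$, it follows that
$$
\varepsilon\le3s\|B\|\|D\|_F/\sigma_0\le3/10.
$$
Thus $K'\in\mathcal S$ by Lemma~\ref{lem:cov}, and \eqref{equ:rem} gives
\begin{align*}
|\theta|&\le\frac{10s}{7}\Big(\frac{6hs}{\sigma_0}+h\Big)\|D\|_F^2\\
&\le\frac{10hs^2}{\sigma_0}\,\eta^2\|S^{\dagger}\|^2\|\nabla J(K)\|_F^2
\le\frac{\eta}{2}\|\nabla J(K)\|_F^2.
\end{align*}
The linear term in \eqref{equ:taylor} equals $-\eta\|\nabla J(K)\|_F^2$,
which proves the claim. \qed
\end{pf}

We now obtain the main theorem of \cite{zhao}, with an explicit stepsize.

\begin{thm}\label{thm:pg}
Let $K^0\in\mathcal S$ and $0<\eta\le\bar\eta$. The iterates of
\eqref{equ:pg} stay in $\mathcal S$ and satisfy, for all $i\ge0$,
$$
J(K^{i+1})-J^*\le
\Big(1-\frac{2\eta\sigma_0^2\underline\sigma(R)}{\|\Sigma^*\|\|S\|^2}\Big)
(J(K^i)-J^*).
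$$
They converge to
$K^{\infty}=\Pi_{\mathcal F}(K^0)+\Pi_{\mathcal F}^{\perp}(K^*)$, and
\begin{equation}\label{equ:iter}
\|K^i-K^{\infty}\|_F^2\le\frac{\|S\|^2}{r\sigma_0}(J(K^i)-J^*).
\end{equation}
\end{thm}
\begin{pf}
By induction, Lemma~\ref{lem:descent} applies to every iterate. Combining it
with \eqref{equ:pl} gives the rate, so $J(K^i)\to J^*$.

By \eqref{equ:grad}, $\nabla J(K)(I-S^{\dagger}S)=0$, and hence
$\Pi_{\mathcal F}(K^i)=\Pi_{\mathcal F}(K^0)$. Therefore
$K^i-K^{\infty}=(K^i-K^*)S^{\dagger}S$. Now \eqref{equ:growth} and
$\Sigma_{K^i}\ge\sigma_0I$ give \eqref{equ:iter}. \qed
\end{pf}

The proof uses nothing about $S$ except its full row rank. With $S=I$, it
also proves linear convergence of gradient descent for the state feedback
LQR, including singular state weights.

\subsection{Dependence of the stepsize on the parameters}

The quantity $1/\bar\eta$ is a fixed polynomial in $\|B\|$, $\|R\|$,
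$\|S^{\dagger}\|$, $\|\Sigma^*\|$, $J(K^0)$, $1/\sigma_0$ and $1/r$. It
involves neither the dimensions nor $\underline\sigma(Q)$. The following two
observations relate it to the parameters listed by \cite{zhao}. Neither is
used in the proof above.

First, when $Q>0$, the constant $\|\Sigma^*\|$, which already appears in the
rate, can be eliminated from the stepsize. Let
$\mu=\min\{\underline\sigma(Q),r\}$ and follow the optimal trajectory, along
which $\|\Sigma^*\|\le\mathbb E\sum_{t\ge0}\|x_t\|^2$. Each pair $(u_k,y_k)$
occurs in at most $p$ of the vectors $z_t$, so
$\mathbb E\sum_{t\ge p}\|z_t\|^2\le pJ^*/\mu$. The first relation in
\eqref{equ:state} then gives
$$
\|\Sigma^*\|\le p\|\mathcal O^{\dagger}\|^2(1+\|\mathcal T\|^2)J^*/\mu.
$$
For a bound in terms of $\|A\|$, $\|B\|$ and $\|S\|$, put $a=1+\|A\|$. Use
$x_t=Sz_t$ for $t\ge p$, and
$\|x_t\|\le a^p(\|x_0\|+\|B\|\sum_{k<t}\|u_k\|)$ for $t<p$. This yields
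$$
\|\Sigma^*\|\le\frac{p\|S\|^2J^*}{\mu}
+2pa^{2p}\Big(\tr\Sigma_0+\frac{p\|B\|^2J^*}{\mu}\Big),
$$
whose degree in $\|A\|$ depends on $p$. Either bound, with $J^*\le J(K^0)$,
may be substituted for $\|\Sigma^*\|$ in $\bar\eta$, since this only
decreases $\bar\eta$.

Second, the factor $\|S^{\dagger}\|^2$ cannot be dropped. By
\eqref{equ:growth}, the Hessian of $J$ at $K^*$ has an eigenvalue of at least
$2r\sigma_0\|S^{\dagger}\|^2$. Thus any
$\eta>1/(r\sigma_0\|S^{\dagger}\|^2)$ increases the cost when $K^0-K^*$ is a
small nonzero multiple of the corresponding eigenvector.

\section{Conclusion}\label{sec:conc}

We have proved global linear convergence of the PG method for IOF control
from one identity for the cost and one inequality for the covariance, each
applied at the optimum and at the next iterate. The argument keeps the
original rate and limit, and gives an explicit stepsize that allows a
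singular state weight.

Lemma~\ref{lem:cov} rests on the fact that the Lyapunov recursion preserves
the semidefinite order. Systems with multiplicative noise or Markov jumps
share this property, and it would be worth examining whether their
convergence proofs shorten in the same way.

\end{document}
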